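# Online LLM Query Routing with Prefix Reuse: Tight Latency Bounds for Multiple Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are served by many instances, each with its own prefix cache. A router must therefore trade prefix reuse against load balance without knowing future queries. We determine what this costs in maximum time-to-first-token (TTFT), in the multi-instance version of the model of Dexter et al. (2025). Consider $m\ge2$ instances, $n\ge m$ queries, and radix trees of bounded height. We prove that the optimal deterministic competitive ratio at speed $1+\varepsilon$ is
$$\Theta\big(\min\{\varepsilon^{-1/2},\,(n/m)^{1/3}\}\big),$$
with constants independent of $m$. Thus no router has a bounded ratio at equal speed, and spare capacity $\Theta(1/F^2)$ is necessary and sufficient to stay within a factor $F$ of the optimal latency. The lower bound persists with unlimited caches and extends to percentile TTFT. The upper bound rests on an exchange lemma that splices two feasible schedules together almost without loss. It also gives the tight bound for trees of any height when $m$ is fixed and prompts have equal length.

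## 1 Introduction

Prefix reuse lets an LLM instance skip the part of a prompt that is already in its key-value cache. RadixAttention [13] does this automatically, so the cost of a query depends on what was processed before it. Dexter et al. [4] formalized the resulting scheduling problem for one instance. They proved that meeting a TTFT constraint is NP-hard. They also showed that their $k$-LPM rule improves on first-come-first-serve (FCFS) and longest-prefix-match on a family of random `(user)(doc)` streams.

A deployment with several instances must also decide where each query goes. Keeping a user on one instance preserves the cached prefix but lets loads drift apart. Moving the user restores balance but repeats work. The basic question for an operator is the following. If the traffic could have been served within a TTFT constraint in hindsight, what can be guaranteed online, and with how much spare capacity?

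In this work, we answer that question for arbitrary arrival patterns. The closest classical problems have constant competitive ratios without spare capacity. We show that this fails as soon as two instances keep separate caches, and we find the exact order of the trade-off.

### 1.1 Contributions

- In Section 2, we extend the model of [4] to $m$ instances.
- In Section 3, we prove a lower bound of $\Omega(\min\{\varepsilon^{-1/2},(n/m)^{1/3}\})$ for every $m\ge2$ (Theorem 2). It uses only `(user)(doc)` prompts of equal length and holds for any cache size. If a fraction $p$ of the queries may be late, it holds with $\varepsilon+p$ in place of $\varepsilon$.
- In Section 4, we give a deterministic algorithm, $K$-Splice, with a TTFT guarantee on every stream (Theorem 4). It matches the lower bound for bounded height and all $m$, and also for fixed $m$ and all streams of equal-length prompts (Corollary 5). On streams of unrestricted length, randomization does not improve the ratio.

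These results measure the cost of not knowing the future. The algorithm solves NP-hard subproblems, and we do not claim polynomial running time.

### 1.2 Related work

Preble [10] and DualMap [12] are routers designed to combine cache affinity with load balance. Cao et al. [3] prove fairness guarantees between clients for a distributed prefix-aware scheduler. Wu, Silwal and Zhang [11] model routing and eviction jointly, with competitive bounds for eviction and a learned routing rule.

Maximum TTFT is known in scheduling theory as maximum flow time. Without prefix reuse, FCFS is $(3-2/m)$-competitive [2]. Radix trees of height two correspond to jobs with family setup times. For these, Divakaran and Saks [5] gave an $O(1)$-competitive algorithm on one machine, and Mäcker et al. [9] studied one machine with unknown job sizes. Our results determine the ratio on parallel machines, when a setup cannot begin before its job arrives.

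The closest work on trees is that of Guo, Li, Luo and Zhang [7] on online food delivery. They obtain a constant ratio with many vehicles. However, every trip starts at the root and serves only requests that have already arrived. In our problem an instance can keep a prefix indefinitely, which causes the lower bound. They also prove an $O(1/\varepsilon)$ ratio at speed $1+\varepsilon$ by batching, tight for their general problem. That argument carries over to our model and is the best previous bound we know. We improve it quadratically.

Our lower bound follows a pattern used in [7, 9]: force an early commitment and repeat until the losses accumulate. Its balancing step is in the spirit of the carpool problem [1]. Our algorithm uses the minimax argument behind maximal lotteries [6], followed by the method of conditional expectations. See [8] for a different use of minimax in online algorithms.

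### 1.3 Notation

For strings $\mathbf x,\mathbf y$, let $c(\mathbf x,\mathbf y)=|\mathbf y|-\operatorname{overlap}(\mathbf x,\mathbf y)$, where the overlap is the length of the longest common prefix. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. Hidden constants are absolute unless stated otherwise.

## 2 Computational model of multi-instance serving

**Definition 1 (Query stream).** A stream is a collection $\mathcal Q=(\mathbf x_j,t_j)_{j\in[n]}$ of nonempty prompts and arrival times $t_j\ge0$. The nodes of its *radix tree* are the empty string, the prompts, and their pairwise longest common prefixes. The weight $w_e$ of an edge is the difference in length of its endpoints. The *height* $h$ is the largest number of edges on a root-to-leaf path, and $L$ is the largest prompt length.

As in the constructions of [4], the alphabet may be arbitrarily large. Their `(user)(doc)` prompts have height two, and a common base prompt raises the height to three.

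**Definition 2 (Cluster computation).** There are $m$ instances of speed $s$. A schedule gives each query an instance and a start time no earlier than its arrival. An instance processes one query at a time without interruption, and may idle. Prompt $\mathbf y$ takes time $c(\mathbf x,\mathbf y)/s$, where $\mathbf x$ is the preceding prompt on that instance, initially the empty string. The TTFT of a query is its completion time minus its arrival time.

Each instance thus follows the model of [4] with $c_{\rm attn}=0$. For equal-length prompts, other values of their attention coefficient $c_{\rm attn}$ only rescale time.

Let $\mathrm{OPT}$ be the least maximum TTFT at speed $1$. An online algorithm has speed $1+\varepsilon$, where $0\le\varepsilon\le1$. It learns each query on arrival and may hold it in a central queue. Its *competitive ratio* is the supremum, over streams, of its expected maximum TTFT divided by $\mathrm{OPT}$.

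### 2.1 Prompt length and substreams

**Lemma 1.**

1. The cost $c$ satisfies the triangle inequality.
2. We have $L\le h\cdot\mathrm{OPT}$. If all prompts have equal length, then $L\le\mathrm{OPT}$.
3. Every substream has optimum at most $\mathrm{OPT}+L$.

*Proof.* (1) The value $c(\mathbf x,\mathbf y)$ counts the prefixes of $\mathbf y$ that are not prefixes of $\mathbf x$.

(2) The first prompt below an edge $e$ on any instance pays for all of $e$, so $w_e\le\mathrm{OPT}$. The very first prompt on an instance pays its whole length.

(3) Keep the instances and the order of an optimal schedule, and complete each retained query exactly $L$ later. No query starts before its arrival, since $c\le L$. By (1), consecutive queries do not overlap. ∎

## 3 Limits of online routing under TTFT constraints

The construction works in rounds of length $N=\Theta(F)$, each with $m$ new users. Half of the sessions are one query longer than average, and half are one query shorter. An offline router alternates long and short sessions on each instance. An online router must place the sessions before it can tell them apart, so the adversary lengthens those on instances that are already behind.

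After about $F$ rounds the router has to rebalance, which recomputes about one prefix per instance. It therefore wastes a fraction of about $1/F^2$ of its capacity.

**Theorem 2.** Let $m\ge2$ and $F\ge1$ be integers, and let $0\le\varepsilon,p\le1/(512F^2)$.

1. For every deterministic online algorithm of speed $1+\varepsilon$, there is a stream of $n\le1024\,mF^3$ two-token prompts with $\mathrm{OPT}\le3$ on which more than $pn$ queries have TTFT above $F$.
2. For every randomized online algorithm of that speed, there is a stream of two-token prompts with $\mathrm{OPT}\le3$ on which the expected maximum TTFT is at least $F/2$.

Both statements hold even if each online instance caches everything it has ever computed.

*Proof.* Put $N=4F$ and $R=16N^2$, so that $\varepsilon,p\le1/(2R)$. Call $\sigma\in\{-1,0,1\}^m$ *balanced* if it has exactly $\lfloor m/2\rfloor$ entries $+1$ and exactly $\lfloor m/2\rfloor$ entries $-1$.

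*Query construction.* Round $r\in\{0,\dots,R-1\}$ has $m$ new users, whose signs form a balanced vector. A user of sign $\sigma$ issues $N-1+\sigma$ queries, at times $rN,rN+1,\dots$. Each prompt is the user's own token followed by a fresh token. Hence $n=mR(N-1)\le1024\,mF^3$.

*The offline schedule.* We maintain that $\lceil m/2\rceil$ instances are free by time $rN$ and the others by time $rN+1$. Give one user to each instance, placing the users of sign $-1$ on the latter group. An instance free by $rN+b$ completes its user's $k$-th query by $rN+b+1+k$, with TTFT at most $b+2\le3$. It is free again by $(r+1)N+b+\sigma$, which maintains the invariant.

*The adversary.* Call a query *late* if its TTFT exceeds $F$, and *timely* otherwise. An instance *serves* a user if it completes a timely query of that user. Let $\ell_a(r)$ be the number of timely round-$r$ queries on instance $a$, plus the number of round-$r$ users that $a$ serves. Whatever its cache size, $a$ computes this many distinct round-$r$ tokens during $[rN,(r+1)N+F]$. Setting $y_a(r)=\sum_{r'<r}(\ell_a(r')-N)$, we get
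$$\ell_a(r)\le(1+\varepsilon)(N+F)<2(N-1),\qquad y_a(R)\le\varepsilon RN+2F\le N.\tag{1}$$

Let $\Gamma(y)=\max_\sigma\sum_a\sigma_ay_a$, where $\sigma$ ranges over balanced vectors. The *home* of a user is the instance that completes its first query, if that query is timely.

At time $rN+F$, the vector $y(r)$ and all homes in round $r$ are known. The signs have not yet affected the stream, because $F<N-2$. The adversary now takes a vector $\sigma$ attaining $\Gamma(y(r))$. It matches users to instances bijectively, so that every home is matched to a user whose home it is. The user matched to $a$ receives sign $\sigma_a$.

*Growth of the imbalance.* In round $r$, let $Z_r$ be the number of late queries. Let $X_r=\sum_u(d_u-1)^+$, where $d_u$ is the number of instances serving user $u$. A user with $d_u=0$ has a late query, so
$$\sum_a(\ell_a(r)-N)=\sum_u(d_u-1)-Z_r\ge X_r-2Z_r.\tag{2}$$

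Call $u$ *good* if $d_u=1$ and $u$ has no late query. At most $X_r+Z_r$ users are not good, and at most $2X_r+Z_r$ instances serve them. By (1), no instance serves two good users. So at least $m-3X_r-2Z_r$ instances serve one good user and nobody else.

Such an instance $a$ is the home of that user alone, and hence $\ell_a(r)-N=\sigma_a$. Every other instance has $|\ell_a(r)-N|\le N$. Since $\sum_a\sigma_a^2\ge2m/3$,
$$\Gamma(y(r+1))\ge\Gamma(y(r))+\tfrac{2m}{3}-(N+1)(3X_r+2Z_r).\tag{3}$$

Suppose that $\sum_rZ_r\le pn$, which is at most $mN/2$. Then (1) and (2) give $\sum_rX_r\le2mN$ and $\sum_ay_a(R)\ge-mN$. It follows that
$$\Gamma(y(R))\le\sum_a|y_a(R)|=2\sum_ay_a(R)^+-\sum_ay_a(R)\le3mN.$$
Summing (3) yields $2mR/3\le3mN+7mN(N+1)$. This is false for $R=16N^2$ and $N\ge4$, which proves statement 1.

*Randomized algorithms.* Draw each round's signs uniformly among balanced vectors, and concatenate many independent copies of the construction with fresh tokens. Still $\mathrm{OPT}\le3$.

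Fix the algorithm's random choices. The argument above applies from any initial state. Conditioned on the past, each copy therefore agrees with the adversary, and contains a late query, with probability at least $3^{-mR}$. With enough copies, a late query occurs with probability at least $1/2$. Averaging gives a fixed stream as required. ∎

## 4 $K$-Splice routing algorithm

Batching queries into windows of length $K$ wastes about one prompt computation per instance in each window. To match Theorem 2, we can afford only a $1/K$ fraction of that waste. Our algorithm computes offline schedules for the traffic seen so far and changes from one to another in each window. Two feasible schedules may keep different prefixes and leave different queries pending, so the difficulty lies in making the change cheap.

### 4.1 Plans and splices

Suppose for now that we know a bound $T\ge\max\{\mathrm{OPT},L\}$. Measure time and length in units of $T$, and fix $K\ge16$. Window $i\ge0$ is $[iK,(i+1)K)$.

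**Definition 3 (Plan).** A *plan with horizon $s$* is a speed-one schedule of a subset of the queries that includes all those arriving before $s-1$. Each scheduled query starts before $s$, starts as early as its arrival and its predecessor allow, and has TTFT at most $1$.

The set $\mathcal P_i$ of plans with horizon $(i+1)K$ is finite and is known at time $(i+1)K$. Truncating a plan by start time gives a plan with an earlier horizon. Truncating an optimal schedule $S^*$ with earliest start times gives a plan for every horizon.

For a plan $S$, let $D_S(s)$ be the set of queries started before $s$. Let $P_S(s)$ be the multiset of the $m$ prompts last started before $s$, using the empty string for an unused instance. A *walk* is a sequence of strings, called *stops*. Its cost is the sum of $c$ over its consecutive pairs, called *moves*.

**Definition 4 (Splice).** Let $S,S'$ have horizons at least $(i+1)K$. A *splice from $S$ to $S'$ in window $i$* consists of $m$ walks such that:

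- their first stops form $P_S(iK)$;
- their last stops form $P_{S'}((i+1)K)$;
- their interior stops are the queries of $D_{S'}((i+1)K)\setminus D_S(iK)$, each appearing once.

If the walks cost $\ell_1,\dots,\ell_m$, the *score* of the splice is
$$\sum_a\Big(\ell_a+\frac4K|\ell_a-K|\Big)=4m+\Big(1-\frac4K\Big)\sum_a\ell_a+\frac8K\sum_a(\ell_a-K)^+.\tag{4}$$
Let $g_i(S,S')$ be the least score of such a splice.

The score counts work plus the eventual price of repairing imbalance. We compare it with a budget. For a plan $S$, let $\tau_a(s)\in[s,s+1]$ be the first time at or after $s$ by which instance $a$ has finished all queries it started before $s$. Define
$$\operatorname{span}_i(S)=\sum_a\big(\tau_a((i+1)K)-\tau_a(iK)\big),\qquad b_i(S)=4m+\Big(1-\frac4K\Big)\operatorname{span}_i(S).$$
The span is at least $m(K-1)$, and at least the work that $S$ starts in the window. Spans telescope, so over any $r$ consecutive windows,
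$$\sum_ib_i(S^*)\le rmK+m.\tag{5}$$

Both $g_i$ and $b_i$ depend only on truncations at $(i+1)K$. We extend functions of plans to distributions by taking expectations over independent draws.

**Algorithm 1 ($K$-Splice).** Each instance holds a queue of stops, which it follows virtually at speed $1+\varepsilon$. Its *backlog* is the remaining cost. The real instance completes each query one time unit after its stop is reached. At time $(i+1)K$, for $i=0,1,\dots$, do the following.

1. Let $f_0=0$, and let $f_i(S)=g_{i-1}(\mu_{i-1},S)$ for $i\ge1$. Choose $\mu_i$ to be a distribution $\mu$ on $\mathcal P_i$ minimizing
$$\max_{S'\in\mathcal P_i}\big[f_i(\mu)-f_i(S')+g_i(\mu,S')-b_i(S')\big].$$
2. If $i\ge1$, choose $S_{i-1}$ to be a plan $S\in\mathcal P_{i-1}$ minimizing $g_{i-2}(S_{i-2},S)+g_{i-1}(S,\mu_i)$. Omit the first term if $i=1$.
3. If $i\ge2$, take a best splice from $S_{i-2}$ to $S_{i-1}$ in window $i-2$. Append one walk to each queue, matching first stops to the queues' last stops.
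4. While the largest and smallest backlogs differ by more than $6K$, make a *transfer*. Remove from the fullest queue the shortest suffix of stops whose incoming moves cost at least $K$, and append it to the emptiest queue. Then append to each of the two queues a copy of its former last stop, carrying no query.

### 4.2 TTFT guarantee of $K$-Splice

The main ingredient is an exchange property. Changing from $S$ to $S'$ may exceed the budget, but then the opposite change falls below its budget by almost as much. Proofs for this section are in Appendix A.

**Lemma 3 (Exchange).** Let $\Lambda=\min\{h,m,\sqrt K\}$. For all $S,S'\in\mathcal P_i$,
$$g_i(S,S')+g_i(S',S)\le b_i(S)+b_i(S')+2\eta_i.$$
Here $\eta_i=0$ if fewer than $mK/2$ queries arrive in $[iK-1,(i+1)K)$. Otherwise $\eta_i=C_0m\Lambda/K$, for an absolute constant $C_0$.

Step 1 turns this statement about pairs into a distribution that is good against every plan, including the unknown optimum. Step 2 removes the randomness. Step 4 repairs imbalance at the price included in the score.

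**Theorem 4.** There is a deterministic online algorithm of speed $1+\varepsilon$, knowing only $m$ and $\varepsilon$, whose maximum TTFT on every stream is $O(\kappa)\cdot(\mathrm{OPT}+L)$. Here $\Delta=\min\{h,m\}$ and
$$\kappa=1+\min\Big\{(\Delta/\varepsilon)^{1/2},\ (\Delta n/m)^{1/3},\ \varepsilon^{-2/3},\ (n/m)^{2/5}\Big\}.$$

**Corollary 5.** Let $n\ge m\ge2$ and $0\le\varepsilon\le1$. On streams of at most $n$ queries, the optimal deterministic competitive ratio is $\Theta(\min\{\varepsilon^{-1/2},(n/m)^{1/3}\})$ in each of the following settings.

1. The height is at most a fixed $h\ge2$. The constants depend only on $h$.
2. Prompts have equal length and the height is arbitrary. The constants depend only on $m$.

In both settings, if $\varepsilon>0$ and $n$ is unrestricted, the optimal ratio is $\Theta(\varepsilon^{-1/2})$ for deterministic and for randomized algorithms.

## 5 Future work

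When both $m$ and $h$ are unbounded, the best guarantee relative to $\mathrm{OPT}+L$ lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-2/3}$, and we have not closed this gap. Our randomized lower bound uses exponentially long streams, so the randomized ratio as a function of $n$ also remains open.

For applications, the main question is whether a polynomial-time router can attain the same trade-off. It would also be useful to extend the upper bound to a comparison with offline schedules that cache several prompts per instance.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 3

Shift time so that the window is $[0,K)$, and drop the index $i$. The *window queries* of a plan are those it starts in $[0,K)$. They arrive in $[-1,K)$. Let $\operatorname{cost}(S)$ be their total processing time in $S$.

Let $\mathcal T$ be the radix tree of the window queries of both plans, together with $P_S(0)$ and $P_{S'}(0)$. Each root-to-leaf path has weight at most $1$ and at most $h$ edges. Let $w(\mathcal T)$ be the total weight.

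Every query required in a splice from $S$ to $S'$ is a node of $\mathcal T$. Indeed, if it is not a window query of $S'$, then it arrived before $0$, and so it is a window query of $S$. The same holds in the other direction.

**Step 1: Light windows.** Suppose that $w(\mathcal T)\le m(K-3)$. This covers the case of fewer than $mK/2$ arrivals, in which $w(\mathcal T)\le mK/2+2m$.

List the required queries in depth-first order. As in [13], this order pays for each edge at most once. Cut the list into $m$ pieces, each with internal cost at most $K-3$. Adding a first and a last stop to each piece gives walks of cost at most $K-1$. Since spans are at least $m(K-1)$, equation (4) gives $g(S,S')\le b(S)$. Symmetrically, $g(S',S)\le b(S')$.

From now on, assume that $w(\mathcal T)>m(K-3)$.

**Step 2: Heavy windows contain little repeated work.** View each instance of a plan as moving on $\mathcal T$ during $[0,K+1]$, starting from its initial prompt. Between consecutive prompts $\mathbf x$ and $\mathbf y$, it climbs instantly to their lowest common ancestor when $\mathbf x$ completes, or at time $0$ if $\mathbf x$ is the initial prompt. It descends at unit speed while processing $\mathbf y$. At all other times it waits.

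The *stamp* of an edge traversal is its starting time. We use repeatedly that descents with stamps in an interval of length $O(1)$ have total weight $O(m)$.

A *visit* to an edge $e$ begins at the stamp of a descent of $e$, or at time $0$ for an instance initially below $e$. It ends at that instance's next ascent of $e$, or at $K+1$. Let $\rho_e\ge1$ be the total number of visits in the two plans.

Call $e$ a *border* edge if one of its visits meets $[0,2]\cup[K-2,K+1]$. Border edges have total weight $O(m)$. If $e$ is not a border edge, every window query below it arrives in $(1,K-2)$ and is thus a window query of both plans. So both plans visit $e$.

Call $e$ *simple* if it is not a border edge and $\rho_e=2$. Call all other edges *complex*. For a simple edge, let $r$ and $r'$ be the first and last arrival times of window queries below it. In both plans, its descent has stamp in $[r,r+1]$ and its ascent has stamp in $[r',r'+1]$. Hence
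$$\text{corresponding stamps of a simple edge differ by at most }1.\tag{6}$$

The total waiting time of the two plans is $\mathrm{wait}=2m(K+1)-\operatorname{cost}(S)-\operatorname{cost}(S')$. Also, $\sum_ew_e\rho_e\le\operatorname{cost}(S)+\operatorname{cost}(S')+2m$. Therefore
$$\mathrm{wait}+\sum_ew_e(\rho_e-2)\le2m(K+2)-2w(\mathcal T)\le10m.$$
Simple edges contribute zero. Border edges satisfy $\rho_e-2\ge\rho_e/3-2$, and the other complex edges satisfy $\rho_e-2\ge\rho_e/3$. Thus
$$\mathrm{wait}+\sum_{e\text{ complex}}w_e\rho_e=O(m).\tag{7}$$

**Step 3: The plans spend nearly equal time in each subtree.** Let $k_e(s)$ count the instances of $S$ initially below $e$, plus the descents of $e$, minus the ascents of $e$, with stamps at most $s$. Set $k_e=0$ outside $[0,K+1]$. Define $k'_e$ in the same way for $S'$, and put
$$u_e=k_e-k'_e,\qquad U_e(s)=\int_0^su_e,\qquad M_e=\max_s|U_e(s)|.$$

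For an edge $f$, let $W_f$ be the total time the plans spend waiting at its lower endpoint. If $f$ is complex, add the time they spend descending it. By (7), $\sum_fW_f=O(m)$.

Now let $f$ be simple. By (6), the two plans have spent equal time descending $f$ by time $s$, unless the descent in $S$ lies within $[s-2,s+2]$. In that case the difference is at most $w_f$. Writing $f\preceq e$ when $f$ equals $e$ or lies below it, we obtain
$$|U_e(s)|\le\sum_{f\preceq e}W_f+\int_{s-2}^{s+2}k_e.$$
We have $k_e\le\min\{m,\rho_e\}$ and $\sum_ek_e\le hm$. Together with (7) and the bounds on root-to-leaf paths, this gives
$$M_e=O(m),\qquad\sum_{e\text{ complex}}w_eM_e=O(m),\qquad\sum_e\int_0^{K+1}|U_e|=O(hmK).\tag{8}$$

Fix a complex edge $e$. Order its traversals in both plans by stamp, breaking ties in a fixed way. Each traversal changes $u_e$ by $\pm1$. For each integer $j\ge1$, every maximal run with $u_e\ge j$, or with $u_e\le-j$, defines a possibly empty *level interval* $I=[s_1,s_2)$. Either a traversal with stamp $s_2$ *closes* it, or it remains open until $K+1$. Distinct intervals have distinct closing traversals.

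Let $\mathcal I_e$ be the collection of level intervals. Then $|u_e|=\sum_{I\in\mathcal I_e}\mathbf 1_I$, and
$$|\mathcal I_e|\le2\rho_e,\qquad|I|\le2M_e,\qquad\sum_{I\in\mathcal I_e}|I|^2\le4\int_0^{K+1}|U_e|.\tag{9}$$
The first bound counts initial visits and traversals. The second holds because $u_e$ is a nonzero integer of constant sign on $I$.

For the third, take an interval $J$ with $j=1$. Such intervals are disjoint, and $U_e$ is monotone on each. Let $s_0$ minimize $|U_e|$ on the closure of $J$. For $s\in J$,
$$|U_e(s)|\ge|U_e(s)-U_e(s_0)|=\sum_{I\subseteq J}\big|I\cap[\min(s,s_0),\max(s,s_0)]\big|.$$
The term for $I$ has integral at least $|I|^2/4$ over $s\in I$. This proves (9).

Call a level interval *protected* if it is never closed, or if it is closed by the last traversal of $e$ in $S$ or the last in $S'$. The unclosed intervals are nested and have the same sign, so their total length is at most $2M_e$. Hence
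$$\sum_{I\in\mathcal I_e\text{ protected}}|I|\le6M_e.\tag{10}$$

**Step 4: Assembling traversals into walks.** Consider a multiset $H$ of directed edge traversals, each with a starting and an ending time in $[0,K+1]$. Ascents are instantaneous. A descent of $e$ either lasts $w_e$ or is instantaneous. Let $w(H)$ be the total weight of all descents, and let $\alpha$ be that of the instantaneous ones.

Given $m$ initial positions, define the *stock* $z_v(s)$ of a node $v$ as its number of initial positions, plus arrivals by time $s$, minus departures by time $s$. Suppose that the final stocks describe $m$ final positions, and put $\beta=\sum_v\int_0^{K+1}z_v^-$.

*Claim.* There are $m$ walks from the initial to the final positions whose costs satisfy
$$\sum_a\ell_a\le w(H),\qquad\sum_a(\ell_a-K)^+\le m+\alpha+\beta.$$
They visit every node that is joined to an initial or final position by edges traversed in $H$, ignoring directions.

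To prove this, regard initial positions as arrivals at time $0$ and final positions as departures at time $K+1$. At each node, link the $j$-th earliest arrival to the $j$-th earliest departure. At node $v$, exactly $z_v(s)^-$ links jump backward across time $s$. So the backward jumps have total length $\beta$.

The links split $H$ into $m$ walks and some closed walks. Along each of the $m$ walks, the durations sum to at most $K+1$ plus its backward jumps. Along a closed walk, they sum to at most its backward jumps. While some closed walk shares a node with one of the $m$ walks, insert it there. Discard the remaining closed walks, which share no node with the $m$ walks. Costs exceed durations by at most $\alpha$ in total, and the claim follows.

**Step 5: Cutting at a random time.** Draw $\theta$ uniformly from $[2,K]$. Build $H$, with initial positions $P_S(0)$, from the following traversals.

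- (a) Those of $S$ with stamp at most $\theta-1$, and those of $S'$ with stamp above $\theta$, at their original times.
- (b) For each simple edge, a descent if (a) contains none, and an ascent if (a) contains none.
- (c) For each complex edge $e$, the traversals of $S$ with stamp in $(\theta-1,\theta]$, together with $|u_e(\theta)|$ *bridges*. The bridges are ascents if $u_e(\theta)>0$, and descents otherwise.
- (d) One descent and one ascent of each complex edge that either plan traverses with a stamp in $(\theta-2,\theta]$.

The traversals in (b)–(d) are instantaneous and occur at time $\theta$. Build $H'$ in the same way, with $S$ and $S'$ exchanged.

By (6), each simple edge has exactly one descent and one ascent in $H$. A descent added in (b) has its $S$-stamp in $(\theta-1,\theta+1]$. Together with (7), this shows that $\alpha=O(m)$.

Before $\theta$, the multiset $H$ follows initial parts of the walks of $S$, all of which end by $\theta$. At time $\theta$, the initial count plus descents minus ascents equals $k'_e(\theta)$ on every edge. For complex edges this is the purpose of the bridges. For simple edges it holds because $H$ and $S'$ both end with count zero and agree after $\theta$. From then on, $H$ follows the remaining walks of $S'$. So all stocks are nonnegative, and the final positions are $P_{S'}(K)$. The symmetric statements hold for $H'$.

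Every traversal of a complex edge by either plan appears exactly once in $H$ and $H'$ together. Exactly one of the two has descending bridges on $e$ when $u_e(\theta)\ne0$. Hence
$$w(H)+w(H')=\operatorname{cost}(S)+\operatorname{cost}(S')+A+B,\qquad B=\sum_{e\text{ complex}}w_e|u_e(\theta)|,\tag{11}$$
where $A$ is the weight of the descents in (d). An edge receives those with probability at most $4\rho_e/(K-2)$. By (7), $\mathbb E A=O(m/K)$.

**Step 6: Optional cancellation.** Let $I\in\mathcal I_e$ be an unprotected interval containing $\theta$. Its closing traversal has a stamp $s_2>\theta$.

Suppose that $u_e(\theta)>0$; the other case is symmetric. The closing traversal is either a descent of $S'$ or an ascent of $S$. In the first case it lies in $H$, whose bridges ascend. In the second it lies in $H'$, whose bridges descend. In either case, delete it together with one bridge from the same multiset.

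This preserves the final positions and lowers $w(H)+w(H')$ by $w_e$. It lowers just one stock, by one, during $[\theta,s_2)$. So $\beta+\beta'$ rises by at most $|I|$, where $\beta'$ refers to $H'$. There are enough bridges to do this for all such intervals. Afterwards, (11) holds with $B$ counting only the protected intervals that contain $\theta$.

**Step 7: Every required query is visited.** This step applies with or without cancellation. Take a query in $D_{S'}(K)\setminus D_S(0)$. If $S$ completes it by time $\theta-1$, the traversals of $S$ in (a) join it to an initial position. None of these is deleted.

Otherwise, either $S$ completes it after $\theta-1$, or it arrives at time $K-1$ or later. In both cases it arrives after $\theta-2\ge0$, so it is a window query of $S'$. Follow its instance in $S'$ from this query to the final position. All traversals on the way have stamps above $\theta-2$, and each of their edges is traversed in $H$:

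- A simple edge is always traversed.
- A complex edge with a stamp in $(\theta-2,\theta]$ is traversed in (d).
- For a complex edge with a stamp above $\theta$, its last traversal in $S'$ belongs to $H$ and is never deleted.

The claim of Step 4 thus gives walks that visit every required query. Removing superfluous stops raises no cost, by Lemma 1(1), and the score is increasing in each cost. So we obtain splices in both directions. By (4) and (11),
$$g(S,S')+g(S',S)\le b(S)+b(S')+O(m/K)+\mathbb E B+\frac8K\,\mathbb E(\beta+\beta').\tag{12}$$

**Step 8: The three bounds.** All sums here are over complex edges. With cancellation, (8), (9) and (10) give
$$\mathbb E B\le\frac{6\sum_ew_eM_e}{K-2}=O(m/K),\qquad\mathbb E(\beta+\beta')\le\sum_e\sum_{I\in\mathcal I_e}\frac{|I|^2}{K-2}=O(hm).$$
The error in (12) is then $O(hm/K)$.

Without cancellation, $\beta=\beta'=0$ and $(K-2)\,\mathbb E B\le\sum_ew_e\sum_{I\in\mathcal I_e}|I|$. By (7), (8) and (9), this sum is at most $4\sum_ew_e\rho_eM_e=O(m^2)$. By Cauchy–Schwarz, it is also at most
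$$\Big(2\sum_ew_e\rho_e\Big)^{1/2}\Big(4(K+1)\sum_ew_eM_e\Big)^{1/2}=O(m\sqrt K).$$
The best of the three bounds gives an error of $O(m\Lambda/K)$. ∎

### A.2 Proof of Theorem 4

First assume that $T=1$ is known and that
$$C_0\Lambda\le\varepsilon K^2\qquad\text{or}\qquad\Lambda n\le mK^3.\tag{13}$$
We show that Algorithm 1 has maximum TTFT $O(K)$.

**Choice of plans.** Define a matrix on $\mathcal P_i$ by
$$G(S,S')=f_i(S)-f_i(S')+g_i(S,S')-b_i(S').$$
Lemma 3 gives $G(S,S')+G(S',S)\le2\eta_i$. Thus $G(\nu,\nu)\le\eta_i$ for every distribution $\nu$. By the minimax theorem for finite games,
$$\min_\mu\max_\nu G(\mu,\nu)=\max_\nu\min_\mu G(\mu,\nu)\le\eta_i.$$
In particular, $G(\mu_i,S^*)\le\eta_i$, which reads
$$f_i(\mu_i)\le b_i(S^*)+\eta_i+f_i(S^*)-f_{i+1}(S^*).\tag{14}$$

Put $d_i=g_i(S_i,\mu_{i+1})$. The choice of $S_i$ in step 2 is at least as good as a draw from $\mu_i$. So for $i\ge1$,
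$$g_{i-1}(S_{i-1},S_i)\le f_{i+1}(\mu_{i+1})+d_{i-1}-d_i.\tag{15}$$

Scores are nonnegative, so Lemma 3 shows that all values of $g_i$, $f_i$ and $d_i$ lie in $[0,O(mK)]$. Under the first condition in (13), each $\eta_i$ is at most $\varepsilon mK$. Under the second, $\sum_i\eta_i=O(mK)$, since at most $4n/(mK)$ windows have $\eta_i>0$.

Now sum (14) and (15), and apply (5). Any $r$ consecutive windows satisfy
$$\sum_ig_i(S_i,S_{i+1})\le(1+\varepsilon)rmK+O(mK).\tag{16}$$

**Backlogs.** Transfers preserve the last stops of the queues, so step 3 is always possible. For backlogs $q_1,\dots,q_m$, define
$$\Psi=\min_{y\in\mathbb R}\sum_a\big(|q_a-y|-2K\big)^+,\qquad\Phi=\sum_aq_a+\frac4K\Psi.$$
We consider the three events that change the backlogs.

*Appending a splice* raises $\Psi$ by at most $\sum_a|\ell_a-K|$, as one sees by replacing $y$ with $y+K$. So $\Phi$ rises by at most the score.

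*A transfer* lowers the largest backlog and raises the smallest, each by an amount in $[K-1,K+2]$. Their sum rises by at most $3$. Take a minimizer $y$ between these two backlogs. One of them is more than $3K$ from $y$, and its term falls by at least $K-1\ge3K/4$. The other moves toward $y$ and overshoots by at most $2K$, so its term does not rise. Hence $\Phi$ does not rise, and step 4 terminates.

*Running for time $K$* applies the $1$-Lipschitz map $q\mapsto(q-(1+\varepsilon)K)^+$ to each backlog. Applying it to $y$ as well shows that $\Psi$ does not rise. So $\Phi$ does not rise, and it falls by at least $(1+\varepsilon)mK$ if all backlogs were at least $2K$.

If some backlog is below $2K$ after step 4, then all are at most $8K$, and $\Phi=O(mK)$. This is the case initially. Applying (16) from the most recent such moment shows that $\Phi=O(mK)$ at all times. After step 4 the backlogs differ by at most $6K$, so each is $O(K)$.

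**Latency.** The sets $D_{S_i}(iK)$ increase from the empty set to the whole stream. So each query lies in exactly one splice. A query in the splice of window $i$ arrives at time $iK-1$ or later, and is appended at time $(i+3)K$. After the transfers at that time, its stop is due to be reached within $O(K)$.

Later transfers never postpone it. A moved stop was at distance at least $q_{\max}-K-1$ along its queue, and is afterwards at distance at most $q_{\min}+K+2$. Other queries are unaffected.

It remains to check the real schedule. A query whose stop is reached at time $v$ is completed at $v+1$. It starts no earlier than $v$, so this can be done online. By the triangle inequality, the virtual time between consecutive queries on an instance is at least the real processing time of the second. So real queries do not overlap, and the maximum TTFT is $O(K)$.

**Unknown parameters.** Return to the original units. At each arrival time, compute $\mathrm{OPT}+L$ for the stream seen so far. Let $T$ be the least power of two that bounds all values computed so far. By Lemma 1(3), $T\le2(\mathrm{OPT}+2L)$ in terms of the full stream. Let $K\ge16$ be the least power of two satisfying (13) for the current height and number of queries. Both parameters are nondecreasing, and $K=O(\kappa)$.

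A *phase* consists of the queries that arrive while $(T,K)$ has one value. Run a separate copy of Algorithm 1 on each phase. By Lemma 1(3), the phase has optimum at most $T$. Its height and number of queries are at most those of the stream seen so far, so it satisfies (13).

Phase $j$ therefore has maximum TTFT at most $B_j=CK_jT_j$ for an absolute constant $C$, and $B_{j+1}\ge2B_j$. Delay its schedule by $\sum_{j'<j}B_{j'}\le B_j$. The phases then do not overlap, and a cache left by an earlier phase can only shorten a query. Every query of phase $j$ has TTFT at most $2B_j=O(\kappa)(\mathrm{OPT}+L)$. ∎

### A.3 Proof of Corollary 5

The upper bounds follow from Theorem 4 and Lemma 1(2).

The streams of Theorem 2 have height two and prompts of equal length, so they belong to both settings. Apply statement 1 with $p=0$ and
$$F=\big\lfloor\min\{(512\varepsilon)^{-1/2},\ (n/(1024m))^{1/3}\}\big\rfloor.$$
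If $F\ge1$, the ratio is at least $F/3$. If $F=0$, the claimed bound is a constant, and a single query gives ratio at least $1/2$. For randomized algorithms and unrestricted $n$, argue in the same way with statement 2 and $F=\lfloor(512\varepsilon)^{-1/2}\rfloor$. ∎
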